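# PairDICE: The Minimax Rate of the GenDICE Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

GenDICE (Zhang et al., 2020) estimates a stationary distribution from $N$ logged transitions by reweighting the data until one step of the chain barely changes it. Its main theorem bounds the remaining divergence by $N^{-1/2}$ plus the approximation errors of a ratio class and a critic class. We determine the best possible guarantee of this kind for smooth divergences. Our estimator, PairDICE, builds extra critics from pairs of candidate ratios and deducts each critic's sampling error. It attains the rate $1/N$ and competes with the best objective value in the ratio class, with no assumption on the chain. If the class contains the true ratio and is bounded away from zero, the rate $1/N$ needs no critic class, discounting or mixing. For finite classes and $\gamma\ge1/2$, a lower bound over all estimators with values in the class matches the guarantee up to constants, jointly in the sample size, horizon, size and range of the class, and both approximation errors.

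## 1 Introduction

Off-policy evaluation and off-line PageRank both ask for the stationary distribution of a chain that is seen only through a fixed sample of transitions. Zhang et al. (2020) reduce this task to minimizing an objective $J(\tau)$, which measures how far the data, reweighted by a ratio $\tau$, are from being stationary. Their formulation covers every discount factor $\gamma\le1$.

The objective is a supremum over all bounded critics, so in a large state space it cannot be evaluated from data. The GenDICE bound therefore pays for the gap between a chosen critic class and the set of all critics. Later work obtained faster rates by assuming that there is no such gap (Uehara et al., 2021), or avoided critics through a contraction argument, with error measured against the true ratio (van der Laan & Kallus, 2026a). This leaves a basic question open. If some ratio in the class has objective value $\epsilon$, what value can be reached from data?

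We make three contributions.

- We give an estimator with an oracle inequality for $J$ that improves the GenDICE bound from $N^{-1/2}$ to $N^{-1}$ and stays informative when the critic class is useless (Theorem 1).
- We prove that the whole bound is optimal among estimators that, like GenDICE, return a member of the class (Theorem 2).
- We show that, without a critic class and for candidates within a constant factor of each other, the optimal dependence on $\epsilon$ among *all* estimators is $\min\{\epsilon/(1-\gamma),\sqrt\epsilon\}$ (Theorem 3).

## 2 Background

**Stationary distribution correction.** Let $\Omega$ be the state-action space, $P$ the transition kernel of the target policy, and $\mu_0$ its initial law. Fix $\gamma\in(0,1]$ and let $H=1/(1-\gamma)\in(1,\infty]$. For a finite measure $\mu$, put
$$\mathcal T\mu=(1-\gamma)\mu_0+\gamma\,\mu P .$$
We observe $N$ i.i.d. triples $(x_i,x_i',x_i^0)$ with $x_i\sim p$, $x_i'\sim P(\cdot\mid x_i)$ and, independently, $x_i^0\sim\mu_0$. Both $p$ and $P$ are unknown. For $\tau\ge0$ write $\mu_\tau=\tau p$. The correction ratio $\tau^*$, when it exists, satisfies $\mathcal T\mu_{\tau^*}=\mu_{\tau^*}$ and $\mathbb E_p\tau^*=1$.

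**The GenDICE objective.** Let $\phi^*$ be the conjugate of the generator $\phi$ of an $f$-divergence, and fix $B,\lambda>0$. The objective analyzed by Zhang et al. (2020, Appendix C) is
$$J(\tau)=D(\tau)+\tfrac\lambda2(\mathbb E_p\tau-1)^2,$$
where
$$D(\tau)=\sup_{\|f\|_\infty\le B}D(\tau,f),\qquad D(\tau,f)=\int f\,d\mathcal T\mu_\tau-\int\phi^*(f)\,d\mu_\tau .$$
For a ratio class $\mathcal H$ and a critic class $\mathcal F$ of finite pseudo-dimension, their main theorem gives
$$\mathbb E[J(\hat\tau)-J(\tau^*)]=\widetilde O\big(\epsilon_{approx}(\mathcal F,\mathcal H)+N^{-1/2}+\epsilon_{opt}\big),\tag{1}$$
where $J(\tau^*)=0$. Up to constants, the first term bounds both the $L_1(p)$ distance from $\tau^*$ to $\mathcal H$ and the *critic error*
$$\epsilon_{\mathcal F}=\sup_{\tau\in\mathcal H}\Big[D(\tau)-\sup_{f\in\mathcal F}D(\tau,f)\Big].$$
The critic error depends on the unknown kernel, and it can be of constant order even when $\tau^*\in\mathcal H$.

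**Spread.** We say that $\mathcal H$ has *spread* at most $R\in[1,\infty]$ if $\tau\le R\tau'$ for all $\tau,\tau'\in\mathcal H$. The value $R=\infty$ imposes no restriction. Uniformly bounded networks followed by an exponential or softplus unit have finite spread. We write $\Lambda=1+\log R$.

## 3 PairDICE

We first express the objective as a Hellinger distance. We then construct the new critics and the estimator. The two lemmas of this section are proved in Appendix A.

### 3.1 Measuring stationarity

**Assumption 1 (Smooth divergence).** There are $c_1,c_2>0$ with $y+c_1y^2\le\phi^*(y)\le y+c_2y^2$ for $|y|\le B$.

The $\chi^2$-divergence used by GenDICE has $c_1=c_2=1/4$. The KL, Jensen–Shannon and Hellinger divergences, normalized so that $\phi'(1)=0$, qualify for small enough $B$. Total variation does not. Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $(c_1,c_2,B,\lambda)$.

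For finite measures let $\mathrm{Hel}^2(\nu,\mu)=\int(\sqrt{d\nu}-\sqrt{d\mu})^2$, and define
$$r(\tau)=\mathrm{Hel}(\mathcal T\mu_\tau,\mu_\tau),\qquad z(\tau)=|\mathbb E_p\tau-1|,\qquad \ell(\tau)=r(\tau)^2+z(\tau)^2 .$$

Add a point $\partial$ to $\Omega$, at which every ratio equals $1$ and every critic equals $0$. To a triple $Z=(x,x',x^0)$ associate the measure
$$\Gamma_Z=\gamma\,\delta_{(x,x')}+(1-\gamma)\,\delta_{(x,\partial)}+(1-\gamma)\,\delta_{(\partial,x^0)},$$
and let $\Gamma=\mathbb E\,\Gamma_Z$. We use three moments:
$$
\begin{aligned}
L(\tau,f)&=\int\tau(x)\big(f(x)-f(y)\big)\,\Gamma(dx,dy)=\int f\,d(\mu_\tau-\mathcal T\mu_\tau),\\
V(\tau,f)&=\int\tau(x)\big(f(x)-f(y)\big)^2\,\Gamma(dx,dy),\\
S(\tau,f)&=\mathbb E_p[\tau f^2].
\end{aligned}
$$

**Lemma 1.** For $p$-integrable $\tau\ge0$ and bounded $f$,
$$|L(\tau,f)|\le2r(\tau)\sqrt{S(\tau,f)}+\|f\|_\infty r(\tau)^2,\qquad V(\tau,f)\le6S(\tau,f)+4\|f\|_\infty^2r(\tau)^2 .$$
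Under Assumption 1, $D(\tau)\asymp r(\tau)^2$, and hence $J(\tau)\asymp\ell(\tau)$.

### 3.2 Building critics from pairs of ratios

The critic that detects the residual of a single ratio is unknown. The residuals of two ratios can nevertheless be compared using explicit critics.

**Lemma 2.** Let $a,b\ge0$ be bounded. Put $u=(a-b)/(a+b)$, with $0/0=0$, and $\Delta=\mathbb E_p[(a+b)u^2]$.

**(i)** Let $\mathcal E_1=L(a,2u-u^2)+L(b,-2u-u^2)$. Then
$$(1-\gamma)\Delta\le\mathcal E_1,\qquad V(a,2u-u^2)\le16\,\mathcal E_1,\qquad r(a)\le r(b)+2\sqrt\Delta .$$
Both $S(a,2u-u^2)$ and $S(b,-2u-u^2)$ are at most $9\Delta$.

**(ii)** Suppose $b/R\le a\le Rb$ with $R<\infty$. Let $g=a/b$, with $0/0=1$, and $\mathcal E_2=L(a,\log g)-L(b,g-1)$. Then
$$r(a)^2\le2\mathcal E_2+2R\,r(b)^2,\qquad V(a,\log g)\le2\Lambda\,\mathcal E_2 .$$
Both $S(a,\log g)$ and $S(b,g-1)$ are at most $(1+R)\Delta$.

Part (ii) does not involve $\gamma$. If $b$ is stationary, the single moment $L(a,\log(a/b))$ bounds the full residual of $a$. It also bounds its own variance, which is the source of the fast rate.

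### 3.3 The estimator

For $\tau\in\mathcal H$, let $\mathcal F_\tau$ consist of the functions
$$\frac fB,\qquad \frac{2u-u^2}{3}\ \text{ with }\ u=\frac{\tau-\tau'}{\tau+\tau'},\qquad \frac1\Lambda\log\frac{\tau}{\tau'}\qquad(f\in\mathcal F,\ \tau'\in\mathcal H).$$
The last type is omitted if $R=\infty$. All these functions are bounded by $1$. Hats denote sample averages. Given a level $\bar s>0$, PairDICE minimizes over $\mathcal H$ the score
$$
\begin{aligned}
\hat G(\tau)={}&\sup_{f\in\mathcal F_\tau,\ 0\le t\le1}\Big\{t\Big[|\hat L(\tau,f)|-4\sqrt{\bar s\,\hat V(\tau,f)}-4\bar s\Big]-t^2\hat S(\tau,f)\Big\}\\
&+\Big[|\hat{\mathbb E}\tau-1|-4\sqrt{\bar s}-4\bar s\Big]_+^2 .
\end{aligned}\tag{2}
$$
This has the form of the $\chi^2$ GenDICE objective, with more critics and with the sampling error deducted from each moment.

## 4 Theoretical Analysis

**Assumption 2 (Function classes).** Functions in $\mathcal H$ take values in $[0,C]$, where $C\ge1$, and $\mathcal H$ has spread at most $R\in[1,\infty]$. Functions in $\mathcal F$ take values in $[-B,B]$, and $0\in\mathcal F$. One of the following holds:

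- both classes are finite, and $d=\log(|\mathcal H||\mathcal F|)$;
- the classes have pseudo-dimensions $D_{\mathcal H}$ and $D_{\mathcal F}$, the usual measurability conditions hold, and $d=(1+D_{\mathcal H}+D_{\mathcal F})\log(eN)$.

We assume nothing about $P$ or $p$. In particular, $\tau^*$ need not exist. Define
$$m=\min\{1,\ H^2\epsilon+Hs\},\qquad \Phi=\min\Big\{\epsilon+\epsilon_{\mathcal F}+s,\ \ m,\ \ \sqrt{R\,\epsilon\,m}+\Lambda s\Big\}.\tag{3}$$
Here $m=1$ if $\gamma=1$, and the third entry is omitted if $R=\infty$.

**Theorem 1 (Upper bound).** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose that
$$s=\frac{C\,(d+\log(2/\delta))}{N}\le1 .$$
Set $\bar s=K_0s$ for a large enough universal constant $K_0$. Let $\hat\tau\in\mathcal H$ satisfy $\hat G(\hat\tau)\le\inf_{\mathcal H}\hat G+\epsilon_{opt}$. If some $b\in\mathcal H$ has $J(b)+\epsilon_{opt}\le\epsilon\le1$, then with probability at least $1-\delta$,
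$$J(\hat\tau)\lesssim\Phi .$$

The proof is in Appendix B. The estimator does not need to know $\epsilon$ or $\epsilon_{\mathcal F}$. Since $J\lesssim C^2$ on $\mathcal H$, taking $\delta=1/(2CN)$ gives the bound in expectation.

To compare with (1), note that $r(\tau)\le2\,\mathrm{Hel}(\mu_\tau,\mu_{\tau^*})$. Hence $J(\tau)\lesssim\|\tau-\tau^*\|_{L_1(p)}$ whenever this norm is at most $1$. The first entry of $\Phi$ therefore gives (1) with $N^{-1}$ in place of $N^{-1/2}$, where $\epsilon_{opt}$ now refers to (2). The other two entries do not involve the critic error, and they hold with $\mathcal F=\{0\}$. The table lists some special cases, each capped at $1$.

| Setting | Order of $\Phi$ |
|---|---|
| Exact critic class, $\epsilon_{\mathcal F}=0$ | $\epsilon+s$ |
| No critic class, $\epsilon=0$ | $s\min\{H,\Lambda\}$ |
| No critic class, $R=O(1)$ | $\min\{H\epsilon,\sqrt\epsilon\}+s$ |
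| No critic class, $\gamma=1$ | $\sqrt{R\epsilon}+\Lambda s$ |
| No critic class, $R=\infty$ | $H^2\epsilon+Hs$ |

The next theorem shows that no part of (3) can be improved.

**Theorem 2 (Matching lower bound).** Fix $\gamma\in[1/2,1]$, $C\ge2$, $R\in[4,\infty]$, $\epsilon\in[0,1]$, $\epsilon_{\mathcal F}\in[0,\infty]$, and integers $M\ge2$ and $N$ with $s=C\log M/N\le1$. There exist $\Omega,p,\mu_0$, classes satisfying Assumption 2 with $|\mathcal H|\le M$ and $|\mathcal F|\le M^2+1$, and a family of kernels such that:

1. Under each kernel, the stationary distribution is unique and has a bounded ratio, $\min_{\mathcal H}J\le\epsilon$, and the critic error is at most $\epsilon_{\mathcal F}$.
2. For every estimator with values in $\mathcal H$, even one that knows $p$ and $\mu_0$, some kernel in the family gives $J(\hat\tau)\gtrsim\Phi$ with probability greater than $1/8$.

Together with Theorem 1 at $\delta=1/8$, this identifies the minimax rate with no logarithmic gap, once $N$ exceeds a constant multiple of $C\log M$. We also bound estimators that may leave the class.

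**Theorem 3 (Arbitrary estimators).** In the setting of Theorem 2, let $R<\infty$ and $\epsilon_{\mathcal F}=\infty$. There is a family with $\mathcal F=\{0\}$ and property 1 such that, for every estimator returning a nonnegative $p$-integrable function, some kernel gives
$$J(\hat\tau)\gtrsim\min\{1,\ H\epsilon,\ \sqrt{R\epsilon}\}+s$$
with probability greater than $1/8$.

Both lower bounds are proved in Appendix C. Theorem 3 matches Theorem 1 for every $\gamma\ge1/2$ when $R=O(1)$. At $\gamma=1$ it matches for every $R$, up to the factor $\Lambda$ multiplying $s$. So in the undiscounted problem with bounded spread, going without a critic class turns $\epsilon$ into $\sqrt\epsilon$ and leaves the statistical rate unchanged.

## 5 Related Work

**Minimax ratio estimation.** Estimating a correction ratio from balance equations goes back to Liu et al. (2018) and Nachum et al. (2019). Uehara et al. (2021) prove fast rates for the $L_2(p)$ residual when $\gamma<1$, under realizability and completeness. They use localization and a penalty on the critic's temporal differences. The first entry of (3) is an analogue of their result and rests on the same ideas. Our main additions are the critic-free oracle inequality and the lower bounds. Deducting an empirical standard deviation follows Maurer & Pontil (2009).

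**Estimation without completeness.** The closest work is FORE (van der Laan & Kallus, 2026a), which shows that ratio realizability can replace completeness and also uses log-ratios as test functions. It works with a convex class of log-ratios and relies on contraction in KL. Its discounted population bound has limiting error of order $\varepsilon_{\rm KL}/(1-\gamma)$, where $\varepsilon_{\rm KL}$ is the error of approximating $\tau^*$ and the constant depends on the range of the class. An undiscounted analogue is treated in its appendix. Theorem 1 controls a different loss, the GenDICE objective, and needs neither convexity nor contraction. Its benchmark $\min_{\mathcal H}J$ can be small even when every candidate is far from $\tau^*$.

Bellman calibration (van der Laan & Kallus, 2026b) enforces balance against functions of the fitted ratio, which controls a conditional expectation of the residual. Van der Laan, Syrgkanis & Kallus (2026) use candidate ratios as critics for model selection, under a condition on adjoint LSTD moments.

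**Pairwise tests and entropy dissipation.** Estimation by pairwise comparison is classical (Birgé, 1983; Baraud et al., 2017). The identities behind Lemma 2 are versions of the entropy dissipation formula for Markov chains (see Diaconis & Saloff-Coste, 1996). We apply them to two measures, neither of which need be stationary.

**Lower bounds.** Sutton & Barto (2018, Section 11.6) show that the Bellman error is not learnable under state aliasing. Foster et al. (2022) hide a latent partition in a large state space, a device that we adapt. Amortila et al. (2023) find optimal approximation factors for linear value estimation. We know of no earlier minimax lower bound for the GenDICE objective.

## 6 Conclusion

For smooth divergences, (3) is the minimax rate for minimizing the GenDICE objective over a finite class. Two questions remain open. The first is the exact rate for estimators that may leave the class when $R$ is large. The second is computational: (2) can be minimized by enumeration for finite classes, but we give no optimization guarantee for parametrized ones.

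# Appendix

## A Properties of PairDICE

### A.1 Proof of Lemma 1

Let $\nu$ and $\mu$ be the densities of $\mathcal T\mu_\tau$ and $\mu_\tau$ under a common dominating measure, and let $e=\sqrt\nu-\sqrt\mu$. Then $\nu-\mu=2\sqrt\mu\,e+e^2$ and $\int e^2=r^2$. Cauchy–Schwarz gives the bound on $L$. The bound on $V$ follows from $V\le2S+2\int f^2\nu$ and $\nu\le2\mu+2e^2$.

Assumption 1 gives
$$-L-c_2S\le D(\tau,f)\le-L-c_1S .\tag{4}$$
Thus $D(\tau,f)\le2r\sqrt S+Br^2-c_1S\le(B+1/c_1)r^2$.

For the reverse inequality, take $f=t(\nu-\mu)/(\nu+\mu)$ with $t=\min\{B,1/(2c_2)\}$. Let $I=\int(\nu-\mu)^2/(\nu+\mu)\ge r^2$. Then $-L=tI$ and $S\le t^2I$, so $D(\tau,f)\ge tr^2/2$. ∎

### A.2 Proof of Lemma 2

**(i)** Let $f_1=2u-u^2$ and $f_2=-2u-u^2$. Since $a-b=(a+b)u$,
$$a(x)f_1(y)+b(x)f_2(y)=(a+b)(x)\,\big[2u(x)u(y)-u(y)^2\big].$$
Subtracting this from its value at $y=x$ and integrating gives
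$$\mathcal E_1=\int(a+b)(x)\,\big(u(x)-u(y)\big)^2\,d\Gamma .$$
The pairs $(x,\partial)$ contribute $(1-\gamma)\Delta$. The bounds on $V$ and $S$ follow from $|f_1(x)-f_1(y)|\le4|u(x)-u(y)|$ and $|f_i|\le3|u|$.

Subadditivity and data processing for $\mathrm{Hel}^2$ give $\mathrm{Hel}(\mathcal T\mu_a,\mathcal T\mu_b)\le\mathrm{Hel}(\mu_a,\mu_b)\le\sqrt\Delta$. The triangle inequality then gives the bound on $r(a)$.

**(ii)** Let $w=\log g(x)-\log g(y)$, so that $a(x)e^{-w}=b(x)g(y)$. Then $\int a(x)(e^{-w}-1)\,d\Gamma=-L(b,g-1)$, and hence
$$\mathcal E_2=\int a(x)\,(e^{-w}-1+w)\,d\Gamma .$$
For every real $w$,
$$(1-e^{-w/2})^2\le e^{-w}-1+w,\qquad w^2\le(2+w_+)(e^{-w}-1+w).$$
The first inequality is equivalent to $e^{-w/2}\ge1-w/2$. The second follows from Taylor's formula when $w\le0$. When $w\ge0$ it says that $(2+w)e^{-w}+w-2\ge0$, and this function vanishes at $0$ and has derivative $1-(1+w)e^{-w}\ge0$.

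Since $|w|\le2\log R$, the second inequality gives $V(a,\log g)\le2\Lambda\mathcal E_2$.

The first inequality says that the measures $a(x)\Gamma$ and $b(x)g(y)\Gamma$ have squared Hellinger distance at most $\mathcal E_2$. Their $y$-marginals, restricted to $\Omega$, are $\mathcal T\mu_a$ and $g\,\mathcal T\mu_b$. Hence $\mathrm{Hel}^2(\mathcal T\mu_a,g\,\mathcal T\mu_b)\le\mathcal E_2$. Also $\mathrm{Hel}^2(g\,\mathcal T\mu_b,\mu_a)\le R\,r(b)^2$, because $\mu_a=g\mu_b$. The triangle inequality gives the bound on $r(a)^2$.

Finally, $g\log^2g\le(g-1)^2$ and $b(g-1)^2\le(1+R)(a+b)u^2$ give the bounds on $S$. ∎

## B Proof of Theorem 1

Fix $b$ as in the theorem and write $a=\hat\tau$. By Lemma 1, $\ell(b)\lesssim\epsilon$.

### B.1 Statistical error

Call a pair *relevant* if it is $(\tau,f/B)$ with $\tau\in\mathcal H$ and $f\in\mathcal F$, or $(b,f)$ with $f\in\mathcal F_b$, or $(\tau,f)$ with $f\in\mathcal F_\tau$ built from $\tau'=b$.

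**Lemma 3.** If $K_0$ is large enough, then with probability at least $1-\delta$ all relevant pairs satisfy
$$|\hat L-L|,\ |\hat V-V|\le\sqrt{\bar sV}+\bar s,\qquad|\hat S-S|\le\sqrt{\bar sS}+\bar s,\qquad|\hat{\mathbb E}\tau-\mathbb E_p\tau|\le\sqrt{\bar s\,\mathbb E_p\tau}+\bar s .$$

*Proof.* Let $l(Z)$ and $v(Z)$ be the integrals defining $L$ and $V$, with $\Gamma_Z$ in place of $\Gamma$. The four summands $l$, $v$, $\tau f^2$ and $\tau$ are bounded in absolute value by $4C$. By Cauchy–Schwarz, $l^2\le2Cv$. So their second moments are at most $4C$ times $V$, $V$, $S$ and $\mathbb E_p\tau$, respectively.

For finite classes there are at most $5|\mathcal H||\mathcal F|$ relevant pairs. Bernstein's inequality and a union bound finish this case.

For the other case we use the following consequence of Giné & Guillou (2001, Proposition 2.1) and Talagrand's (1996) inequality. Let $\mathcal G$ be a class bounded by $1$, with uniform $L_2$ covering numbers at most $(A/\eta)^{\mathsf v}$ at every radius $\eta\le1$, where $A$ is a universal constant and $\mathsf v\ge1$. If $\sup_{\mathcal G}\mathbb Eg^2\le\sigma^2$ with $\sigma^2\ge1/N$, then with probability at least $1-e^{-t}$,
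$$\sup_{\mathcal G}|\hat{\mathbb E}g-\mathbb Eg|=O\big(\sigma\sqrt\zeta+\zeta\big),\qquad\zeta=\frac{\mathsf v\log(eN)+t}{N}.$$
Apply this to the $O(\log(eN))$ subclasses $\{\mathbb Eg^2\le2^j/N\}$ and take a union bound. With probability at least $1-e^{-t}$, this gives $|\hat{\mathbb E}g-\mathbb Eg|=O(\sqrt{\zeta\,\mathbb Eg^2}+\zeta)$ for all $g\in\mathcal G$.

It remains to check the covering numbers. Since $b$ is fixed, each family of pairwise critics has the form $x\mapsto\psi_x(\tau(x))$ with $\psi_x$ monotone. Its pseudo-dimension is therefore at most $D_{\mathcal H}$. By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $D$ has uniform $L_1$ covering numbers at most $e(D+1)(2e/\eta)^D$.

After division by $4C$, each summand is an $O(1)$-Lipschitz function of $\tau(x)/C$, $f(x)$, $f(x')$ and $f(x^0)$. So the covering condition holds with $\mathsf v=O(1+D_{\mathcal H}+D_{\mathcal F})$. ∎

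We work on this event from now on. The AM–GM inequality gives $V\le2\hat V+3\bar s$ and $\hat V\le2V+2\bar s$, and likewise for $S$. Consequently
$$|\hat L-L|\le3\sqrt{\bar s\hat V}+3\bar s,\qquad|\hat{\mathbb E}\tau-\mathbb E_p\tau|\le\sqrt{\bar s}+\tfrac32\bar s+\tfrac12z(\tau).\tag{5}$$

### B.2 Consequences of minimizing the score

We first bound $\hat G(b)$. For $f\in\mathcal F_b$, Lemma 1 and $S\le2\hat S+3\bar s$ give
$$|L(b,f)|\le2r(b)\sqrt{2\hat S}+4r(b)^2+\bar s .$$
By (5), the expression in braces in (2) is then at most
$$2t\,r(b)\sqrt{2\hat S}+4r(b)^2-t^2\hat S\le6r(b)^2 .$$
Again by (5), the second term of (2) is at most $\frac94z(b)^2$. Hence $\hat G(a)\le6\ell(b)+\epsilon_{opt}\lesssim\epsilon$.

Both terms of $\hat G(a)$ are nonnegative, so each is at most $G:=\hat G(a)$. For $f\in\mathcal F_a$ it follows that
$$|\hat L(a,f)|-4\sqrt{\bar s\hat V}-4\bar s\le\inf_{0<t\le1}\big(G/t+t\hat S\big)\le2\sqrt{G\hat S}+2G .$$
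Returning to population moments, every relevant pair $(a,f)$ satisfies
$$|L(a,f)|\lesssim\sqrt{s\,V(a,f)}+\sqrt{\epsilon\,S(a,f)}+s+\epsilon .\tag{6}$$

Similarly, the second term of (2) and (5) give $z(a)^2\lesssim s+\epsilon$. Since $s,\epsilon\le m$, we have $s+\epsilon\lesssim\Phi$. By Lemma 1, it remains to bound $r(a)^2$ by each entry of $\Phi$.

### B.3 Complete error analysis

**First entry.** For $f\in\mathcal F$, (6) and Lemma 1 give
$$|L(a,f)|\lesssim\sqrt{(s+\epsilon)S(a,f)}+\sqrt s\,r(a)+s+\epsilon .$$
The term $-c_1S$ in (4) absorbs the first summand at a cost of order $s+\epsilon$. Taking the supremum over $\mathcal F$,
$$r(a)^2\lesssim D(a)\lesssim\epsilon_{\mathcal F}+s+\epsilon+\sqrt s\,r(a).$$
Hence $r(a)^2\lesssim\epsilon+\epsilon_{\mathcal F}+s$.

**Second entry.** We always have $\Delta\le\mathbb E_pa+\mathbb E_pb\lesssim1$. Suppose $\gamma<1$. Bound the first term of $\mathcal E_1$ by (6) and the second by Lemma 1. Lemma 2(i) then gives
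$$\mathcal E_1\lesssim\sqrt{s\,\mathcal E_1}+\sqrt{\epsilon\Delta}+s+\epsilon,\qquad\Delta\le H\mathcal E_1 .$$
So $\mathcal E_1\lesssim s+H\epsilon$ and $\Delta\lesssim Hs+H^2\epsilon$. In all cases $\Delta\lesssim m$, and therefore $r(a)^2\lesssim\epsilon+\Delta\lesssim m$.

**Third entry.** If $R\epsilon>m$, then $m\le\sqrt{R\epsilon m}$ and the second entry suffices. So assume $R\epsilon\le m$. Apply (6) to $\Lambda^{-1}\log g$ and Lemma 1 to $(b,g-1)$. Using Lemma 2(ii), $\Delta\lesssim m$ and $\Lambda\le R$, we get
$$\mathcal E_2\lesssim\sqrt{\Lambda s\,\mathcal E_2}+\sqrt{R\epsilon m}+\Lambda s+R\epsilon .$$
Since $R\epsilon\le\sqrt{R\epsilon m}$, it follows that
$$r(a)^2\lesssim\mathcal E_2+R\epsilon\lesssim\sqrt{R\epsilon m}+\Lambda s .\qquad∎$$

## C Proofs of Theorems 2 and 3

By Lemma 1 we may work with the loss $\ell$. Put $\epsilon'=c\epsilon$, where $c\le1/4$ is small enough that each bound $\ell=O(\epsilon')$ below implies $J\le\epsilon$. We may assume $R<\infty$, because for large finite $R$ the third entry of $\Phi$ exceeds $m$. Unless stated otherwise, $k=\lfloor\log_2M\rfloor$, so that $kC/N\asymp s$.

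### C.1 Reduction to finite chains

**Skeletons.** A *skeleton family* consists of a finite set $U$, a law $\mu_0$ on $U$ and, for each $\theta\in\{\pm\}^k$, a transition matrix $K_\theta$ and a positive probability vector $\nu_\theta$. To *restart* is to draw the next state from $\mu_0$. In our descriptions, all unassigned transition probability is a restart.

Every state will restart with probability at least $1-\gamma$. Thus $P_\theta=(K_\theta-(1-\gamma)\mu_0)/\gamma$ is a transition matrix, and $\mathcal T\nu=\nu K_\theta$ for probability vectors $\nu$.

Put $p(v)=\max_\theta\nu_\theta(v)/C$. We will always have $\sum_v\max_\theta\nu_\theta(v)\le2\le C$. This is automatic when each $\nu_\theta(v)$ depends on at most one coordinate of $\theta$. The remaining $p$-mass goes to an extra state $\dagger$ that is never entered and always restarts. The class is $\mathcal H=\{\nu_\theta/p\}$, with value $0$ at $\dagger$.

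**Hidden labels.** Let $\Omega=(U\cup\{\dagger\})\times[n]\times(\mathbb R/\mathbb Z)$. Extend $p$ and $\mu_0$ by making the two labels uniform.

For $v'\in U$ with $\mu_0(v')=0$, let $F(v,v')=\nu_\theta(v)K_\theta(v,v')$ be the flow from a parent $v$. Split the circle into arcs $I_{v,v'}$ with lengths proportional to these flows. Given shifts $\sigma\in(\mathbb R/\mathbb Z)^n$, the kernel $P_{\theta,\sigma}$ moves from $(v,j,y)$ to $(v',j',y')$ as follows:

- $v'\sim P_\theta(v,\cdot)$, and $j'$ is uniform;
- $y'$ is uniform on $I_{v,v'}+\sigma_{j'}$, or on the whole circle if $\mu_0(v')>0$.

In all our families a restart occurs within a bounded number of steps with probability bounded below. So the stationary distribution is unique. Its ratio takes finitely many values and is bounded.

Suppose $w$ depends only on $v$. Its loss does not depend on $\sigma$, and we denote it by $\ell_\theta(w)$. With $g=\mu_w/\nu_\theta$, the density of $\mathcal T\mu_w$ on the arc of parent $v$ is $g(v)\,(\nu_\theta K_\theta)(v')$. This has two consequences. First,
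$$\ell_\theta(\nu_\theta/p)=\mathrm{Hel}^2(\nu_\theta K_\theta,\nu_\theta).\tag{7}$$
Second, if $\mu_0(v')=0$ and $v_1,v_2$ are distinct parents of $v'$, then the contribution of $v'$ to $\ell_\theta(w)$ is
$$\sum_vF(v,v')\Big(\sqrt{g(v)}-\sqrt{\tfrac{\mu_w(v')}{(\nu_\theta K_\theta)(v')}}\Big)^2\ \ge\ \tfrac12\min_{i}F(v_i,v')\,\big(\sqrt{g(v_1)}-\sqrt{g(v_2)}\big)^2 .\tag{8}$$

A *skeleton estimator* is a randomized estimator that sees only the $v$-coordinates of the sample and returns a function of $v$.

**Lemma 4.** Let $\zeta>0$, let $n$ be large enough, and let $\sigma$ be uniform. For every estimator $\hat\tau$ there is a skeleton estimator $w$ such that, for all $\theta$ and all $\ell_0\le1$,
$$\mathbb P_\theta\big(\ell(\hat\tau)\ge\ell_0-\zeta\big)\ge\mathbb P_\theta\big(\ell_\theta(w)\ge\ell_0\big)-\zeta .$$
If $\hat\tau$ takes values in $\mathcal H$, so does $w$.

*Proof.* Let $\bar\tau(v)$ be the average of $\hat\tau$ over the labels. With probability at least $1-N^2/n$ the indices $j_i'$ are distinct, and in that case the $y_i'$ are independent and uniform given the rest of the sample. So the sample is within $N^2/n$, in total variation, of a skeleton sample with independent uniform labels. Let $w$ simulate such labels and return $\bar\tau$.

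It remains to show that on the real sample $\ell(\hat\tau)\ge\min\{1,\ell_\theta(\bar\tau)\}-o(1)$ with probability $1-o(1)$ as $n\to\infty$, uniformly over estimators. We may assume $\mu_{\hat\tau}(\Omega)\le2$, since otherwise $\ell(\hat\tau)>1$.

The functions $\hat\tau$ and $\bar\tau$ have the same mass and the same image under $\mathcal T$. The density of this image has the form $t(v,y-\sigma_j)$. So it suffices to compare the Hellinger affinities. That of $\hat\tau$ is $\frac1n\sum_jX_j$, where
$$X_j=\sum_v\int\sqrt{t(v,y-\sigma_j)\,p(v)\,\hat\tau(v,j,y)}\,dy .$$
Cauchy–Schwarz gives $\frac1n\sum_jX_j^2\le4$. Hence the observed indices $j_i'$ contribute at most $2\sqrt{N/n}$.

Given the sample and the estimator's randomness, the other shifts are independent and uniform. Their contribution has variance at most $4/n$. By Jensen's inequality, its mean is at most
$$\sum_v\sqrt{p(v)\bar\tau(v)}\int\sqrt{t(v,y)}\,dy,$$
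which is the affinity of $\bar\tau$. Chebyshev's inequality completes the proof. ∎

The next lemma is a form of Assouad's argument.

**Lemma 5.** Let $\theta$ be uniform. Suppose that each $\theta_i$ affects only rows of $K_\theta$ of total $p$-mass at most $1/(2N)$. Suppose also that every permitted output satisfies $\ell_\theta(w)\ge\sum_i\ell^i(\theta_i,w)$, where $\ell^i\ge0$ and $\max_\pm\ell^i(\pm,w)\ge\kappa$. Then every skeleton estimator has $\ell_\theta(w)\ge k\kappa/8$ with probability at least $1/7$.

*Proof.* With probability at least $1/2$, no transition starts in a row affected by $\theta_i$. In that case $\theta_i$ is uniform given the sample. So the fraction of indices with $\ell^i\ge\kappa$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. ∎

By Lemma 4 and averaging over $(\theta,\sigma)$, it suffices to prove each lower bound for skeleton estimators, with uniform $\theta$ and probability $1/7$.

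### C.2 The terms $\epsilon$ and $s$

**The term $\epsilon$.** On a one-point space let $\mathcal H=\{1+\sqrt{\epsilon'}\}$. Its member has $\epsilon'\le\ell\le2\epsilon'$. Let $\mathcal F$ consist of $0$ and an optimal critic. The critic error is zero, and the only possible output has $J\gtrsim\epsilon$.

**The term $s$.** Let $\omega=\min\{C/(4N),1/(2k)\}$. The law $\mu_0$ gives mass $\omega$ to each of $k$ *gates* and the rest to a *hub*. Gate $i$ moves to a private state $i'$ with probability $q_i\in\{1/4,1/2\}$, determined by $\theta_i$. All other moves are restarts.

Let $\nu_\theta$ be the stationary law. It equals $(\mu_0,(\omega q_i)_i)$ divided by a number in $[1,5/4]$. So the spread is at most $5/2$, $\sum_v\max_\theta\nu_\theta(v)\le5/4$, each gate has $p$-mass at most $\omega/C$, and $\min_{\mathcal H}J=0$.

Consider any $w\ge0$. If $\mu_w(\Omega)<1/2$, then $\ell_\theta(w)\ge1/4$ and we take $\ell^i=1/(4k)\ge\omega/2$. Otherwise, since every state restarts with probability at least $1/2$,
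$$\mathcal T\mu_w(i)\ge\omega\big[(1-\gamma)+(\gamma-\tfrac12)\mu_w(\Omega)\big]\ge\omega/4 .$$
If $\mu_w(i)\le\omega/8$, gate $i$ contributes $\gtrsim\omega$ to the loss. If not, the contribution $\big(\sqrt{q_i\mu_w(i)}-\sqrt{\mu_w(i')}\big)^2$ of $i'$ is $\gtrsim\omega$ for one of the two values of $q_i$. Lemma 5 gives the lower bound $k\omega\asymp s$, for arbitrary estimators.

This family needs no labels, so optimal critics exist by compactness. Let $\mathcal F$ consist of $0$ and one optimal critic for each pair of a candidate and a kernel. Then $|\mathcal F|\le M^2+1$ and the critic error is zero.

### C.3 The term $\min\{1,Hs,\Lambda s\}$

In this subsection and the next, the skeleton consists of $k$ blocks and a hub that always restarts. Every $\nu_\theta$ gives mass $\omega$ to each gate. The total mass of the blocks is at most $1/2$ and does not depend on $\theta$, and the hub gets the rest. The law $\mu_0$ is the normalized restriction of $\nu_\theta$ to the gates and the hub.

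Let $T=\lfloor\min\{H,\log_2R\}\rfloor\ge2$. A *cell* consists of a gate and a path $1,\dots,T$. State $t<T$ moves to $t+1$ with probability $\gamma$. There are two kinds of cell.

- In a *thin* cell, the gate moves to state $1$ with probability $2^{1-T}/6$, and to each $t\ge2$ with probability $(1-\gamma/2)2^{t-T}/6$.
- A *thick* cell is the same, except that the gate has an additional probability $1/6$ of moving to state $1$.

In both cases the gate restarts with probability at least $1/2$. Block $i$ contains two cells, one of each kind, and $\theta_i$ says which is thick.

Let $\nu_\theta$ be the stationary law. The balance equations give
$$\nu_{\rm thin}(t)=\tfrac\omega6\,2^{t-T},\qquad\nu_{\rm thick}(t)=\tfrac\omega6\big(2^{t-T}+\gamma^{t-1}\big).$$
The spread is at most $1+2^{T-1}\le R$, and a block has mass at most $2T\omega$. Take $\omega=\min\{C/(4N),1/(4kT)\}$. By (7), $\min_{\mathcal H}J=0$.

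A candidate that is wrong in block $i$ puts $\nu_{\rm thick}$ on the thin cell. There each state $t\ge2$ has two parents, the gate and $t-1$, and both have flow at least $\nu_{\rm thin}(t-1)/2$. Since $g=1$ at the gate, (8) shows that state $t$ contributes at least
$$\frac\omega{24}\Big(\sqrt{2^{t-1-T}+\gamma^{t-2}}-\sqrt{2^{t-1-T}}\Big)^2\gtrsim\omega .$$
Here we used $\gamma^{t-2}\ge1/e$, which holds because $t\le H$. For estimators with values in $\mathcal H$, Lemma 5 gives the lower bound
$$kT\omega\asymp\min\{1,Hs,\Lambda s\}.$$

### C.4 The misspecification terms

Assume $\epsilon>0$, and put
$$m_1=\min\{1,H^2\epsilon\},\qquad m_2=\min\{1,Hs\},\qquad\psi(y)=\min\{y,\sqrt{R\epsilon y}\}.$$
We prove the lower bounds $\psi(m_1)$ and $\psi(m_2)$ for estimators with values in $\mathcal H$.

Let $h\in[2,H]$ be an integer, $\beta=1-1/h$, $\rho=2/R$, $\eta\in(0,1/2]$ and $T\in\{1,h\}$. Let $q_1,\dots,q_T\in[\rho,1/2]$ with $q_T=\rho$.

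A block has one gate and two arms. Each arm is a path $1,\dots,T$ followed by a *pair* of states. The sign $\theta_i$ says which arm is *light* and which is *heavy*. Every state in the block restarts with probability $1/h$. Otherwise it moves as follows:

- the gate enters the light arm with probability $q_1$ and the heavy arm with probability $1-q_1$;
- a path state moves forward, and state $T$ moves to a uniform member of the pair;
- a member of the pair moves to its partner with probability $\eta$, and otherwise stays.

Let $W=\omega h\beta^{T+1}\in[\omega h/8,\,\omega h]$. The candidate $\nu_\theta$ has the following masses.

| Arm | Path state $t$ | Pair |
|---|---|---|
| Light | $\omega\beta^tq_t$ | $W\rho\,(\frac34,\frac14)$ |
| Heavy | $\omega\beta^t(1-q_t)$ | $W(1-\rho)\,(\frac12,\frac12)$ |

A block has mass $h\omega$, and we write $\bar m=kh\omega$ for the total. The spread is at most $2/\rho=R$.

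**The right candidate.** The vectors $\nu_\theta K_\theta$ and $\nu_\theta$ agree on the gates, the hub, the first path states and the heavy pairs. On a light pair they differ by $\pm W\rho\,(\beta\eta/2+1/(4h))$. Write $q_t=\sin^2\varphi_t$ with $\varphi_t\in(0,\pi/4]$. The two path states at position $t\ge2$ together contribute at most $\omega(\varphi_t-\varphi_{t-1})^2$. By (7),
$$\ell_\theta(\nu_\theta/p)=O\Big(\bar m\rho\,(\eta+1/h)^2+k\omega\sum_{t=2}^T(\varphi_t-\varphi_{t-1})^2\Big).\tag{9}$$

**A wrong candidate.** Consider a pair to which $\nu_\theta$ gives masses $W'(\alpha,1-\alpha)$, with $\alpha\in[1/2,3/4]$. Both members send flow at least $W'\eta/8$ to the first member. So if $\mu_w$ has masses $(w_1,w_2)$ on the pair, (8) gives a contribution of at least
$$\frac\eta{16}\Big(\sqrt{w_1/\alpha}-\sqrt{w_2/(1-\alpha)}\Big)^2 .\tag{10}$$
A candidate that is wrong in block $i$ has $w_1=w_2\ge W/4$ on the light pair, where $\alpha=3/4$. It therefore pays $\gtrsim\eta h\omega$.

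Set $\eta=\min\{1/2,\sqrt{R\epsilon'/\bar m}\}$, so that $\bar m\rho\eta^2\le2\epsilon'$. Whenever Lemma 5 applies, it gives the lower bound $\bar m\eta\asymp\psi(\bar m)$. We choose the other parameters in two ways.

**The bound $\psi(m_1)$.** Take $k=1$, $T=h=\lfloor\min\{H,2/\sqrt{\epsilon'}\}\rfloor$ and $\bar m=h^2\epsilon'/8\asymp m_1$. Let the $\varphi_t$ be equally spaced from $\pi/4$ to $\arcsin\sqrt\rho$. Then $q_1=1/2$, so $K_\theta$ does not depend on $\theta$ and Lemma 5 applies. The right side of (9) is $O(\epsilon'+\bar m/h^2)=O(\epsilon')$.

**The bound $\psi(m_2)$.** Take $T=1$, $h=\lfloor\min\{H,2/s\}\rfloor$ and $\omega=\min\{C/(4N),1/(2kh)\}$, so that $\bar m\asymp m_2$. Only the row of gate $i$ depends on $\theta_i$, so Lemma 5 applies. If $\eta\ge1/h$, the right side of (9) is $O(\epsilon')$. If $\eta<1/h$, then $\psi(m_2)\asymp\bar m\eta\le k\omega\lesssim s$, and the family of Appendix C.2 gives the bound instead.

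### C.5 Proof of Theorem 2

We first impose the constraint on the critic error. In Appendices C.3 and C.4 take $\mathcal F=\{0\}$, so that the critic error is $\max_{\mathcal H}D\lesssim\max_{\mathcal H}\ell$.

In both constructions the total restart flow is the same for every candidate and every kernel, so the gates and the hub contribute no loss. By homogeneity and symmetry, a block contributes $\omega\kappa_0$ if the candidate is right in it and $\omega\kappa_1$ if it is wrong, where $\kappa_0$ and $\kappa_1$ do not depend on $\omega$.

The critic error is therefore $\lesssim k\omega\max\{\kappa_0,\kappa_1\}$, and Lemma 5 gives a lower bound of the same order. Decreasing $\omega$, with all other parameters fixed, preserves every other requirement. So for $\epsilon_{\mathcal F}>0$, each lower bound $y$ from Appendices C.3 and C.4 yields the lower bound $\min\{\epsilon_{\mathcal F},y\}$ with critic error at most $\epsilon_{\mathcal F}$.

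Now let $\Psi=\min\{m,\sqrt{R\epsilon m}+\Lambda s\}$. Since $m\le m_1+m_2$ and $\psi$ is increasing and subadditive,
$$\Psi\le\psi(m_1)+\psi(m_2)+\min\{1,Hs,\Lambda s\}+\min\{m_1,\Lambda s\}.$$
If $\Lambda\le H$, the last term is at most the third. If $\Lambda>H$, then $R>e^{H-1}\ge H^2/2$. In that case $R\epsilon\ge m_1/2$, so the last term is at most $\sqrt2\,\psi(m_1)$. Hence
$$\Phi\lesssim\epsilon+s+\min\{\epsilon_{\mathcal F},\psi(m_1)\}+\min\{\epsilon_{\mathcal F},\psi(m_2)\}+\min\{\epsilon_{\mathcal F},1,Hs,\Lambda s\}.$$
We have given a family for each of these five terms. The family for the largest term proves the theorem. ∎

### C.6 Proof of Theorem 3

Appendix C.2 gives the term $s$ for arbitrary estimators, so assume $\epsilon>0$. Take $k=1$, a finite real $h\in[2,H]$, $\beta=1-1/h$, $\rho\in[2/R,1/2]$ and $\eta,\xi\in(0,1/2]$.

The skeleton has one gate, which carries all of $\mu_0$, and two pairs. Every state restarts with probability $1/h$. Otherwise the gate moves to a uniform one of the four other states, and the pairs move as in Appendix C.4. This matrix does not depend on $\theta$.

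The candidate $\nu_\theta$ gives mass $1/h$ to the gate, masses $\beta(1-\rho)(\frac12,\frac12)$ to pair $\theta$, and masses $\beta\rho\,(\frac{1+\xi}2,\frac{1-\xi}2)$ to the other pair. The spread is at most $2/\rho\le R$.

For a state $v$ with partner $\bar v$, we have $\nu_\theta(v)\ge\rho/8$ and
$$(\nu_\theta K_\theta-\nu_\theta)(v)=\tfrac1h\big(\tfrac\beta4-\nu_\theta(v)\big)+\beta\eta\big(\nu_\theta(\bar v)-\nu_\theta(v)\big).$$
So (7) gives
$$\ell_\theta(\nu_\theta/p)=O\Big(\frac{(1-2\rho)^2}{\rho h^2}+\rho\,\xi^2(\eta+1/h)^2\Big).\tag{11}$$

Let $w\ge0$ be arbitrary. Apply (10) to one pair under both values of $\theta$. The two contributions sum to at least a constant times
$$\eta\Big[(\sqrt{w_1}-\sqrt{w_2})^2+\Big(\sqrt{w_1}-\sqrt{\tfrac{1+\xi}{1-\xi}}\,\sqrt{w_2}\Big)^2\Big]\gtrsim\eta\,\xi^2(w_1+w_2).$$
Thus $\ell_+(w)+\ell_-(w)\gtrsim\eta\xi^2\mu_w(A)$, where $A$ is the union of the two pairs.

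An estimator cannot avoid $A$. Indeed,
$$\mu_w(\dagger)\le r(w)^2,\qquad\tfrac12\mu_w(\text{gate})\le\mathcal T\mu_w(A)\le2\mu_w(A)+2r(w)^2,\qquad1\le2\mu_w(\Omega)+4z(w)^2 .$$
Together these give $1\lesssim\mu_w(A)+\ell_\theta(w)$. Hence $\ell_+(w)+\ell_-(w)\gtrsim\eta\xi^2$ for every $w$. The skeleton sample is independent of $\theta$, so every skeleton estimator has loss $\gtrsim\eta\xi^2$ with probability at least $1/2$.

It remains to choose the parameters.

If $H^2\epsilon'\le1$, take $h=H$, $\rho=1/2$, $\eta=1/H$ and $\xi=H\sqrt{\epsilon'}/2$. Then (11) is $O(\epsilon')$ and $\eta\xi^2=H\epsilon'/4$.

If $H^2\epsilon'>1$, take
$$\xi=\tfrac12,\qquad\eta=\min\{\tfrac12,\sqrt{R\epsilon'},H\epsilon'\},\qquad h=\eta/\epsilon',\qquad\rho=\min\{\tfrac12,\ 2\epsilon'/\eta^2\}.$$
Here $\eta\ge\sqrt{\epsilon'}$. It follows that $2\le h\le H$, $1/h\le\eta$, $\rho\ge2/R$ and $\rho\asymp\epsilon'/\eta^2$. So (11) is again $O(\epsilon')$.

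In both cases $\min_{\mathcal H}J\le\epsilon$ and $\eta\xi^2\gtrsim\min\{1,H\epsilon,\sqrt{R\epsilon}\}$. Lemma 4 completes the proof. ∎
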